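\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Atom}{\mathbb{A}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Aux}{\mathrm{Aux}}
\newcommand{\Bell}{\mathrm{Bell}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\name}{\mathsf{name}}
\newcommand{\self}{\mathsf{self}}
\newcommand{\Trm}{\mathtt{Trm}}
\newcommand{\con}[1]{\mathtt{#1}}
\newcommand{\bind}[2]{\mathtt{bind}\;#1\;\mathtt{in}\;#2}
\newcommand{\den}[1]{\llbracket#1\rrbracket}
\newcommand{\port}[1]{\langle#1\rangle}

\title{Lower Bounds on Scope Indices for Well-Scoped Syntax}
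\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A well-scoped representation of syntax is an inductive family whose
index records the scope of a term. For Aczel--Plotkin binding
signatures one natural number is enough. We determine how large the
index must be for richer forms of binding, among all families that
keep the shape of the syntax tree and are in bijection with nameful
terms modulo $\alpha$-conversion. For a core of Ott's binding language
(binding clauses and auxiliary functions, over one sort of names), the
worst case for a sort with $k$ auxiliary functions is exactly
$d_k=2\,\Bell(k+1)-1$ counters. That is, one specification with
$O(k^2)$ productions forces $\Omega(n^{d_k})$ different indices on
terms of size $n$, and every specification has a locally nameless
representation using $O(n^{d_k})$. For a language of nested modules,
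exponentially many indices are needed.

\medskip\noindent
\textbf{Keywords:} binding, well-scoped, locally nameless, Ott, lower
bound
\end{abstract}

\section{Introduction}

Someone who formalizes a language with binders in a dependently typed
theorem prover can arrange that ill-scoped terms do not type-check, by
indexing the type of terms with a description of their scope. Every
definition and proof about terms then has to mention that index, so
one wants it to be small. In the well-scoped locally nameless
representation of \citet{Pitts} it is a single natural number. Pitts
proves this representation adequate for every binding signature in the
sense of Aczel and Plotkin, and ends by asking what should take its
place for the more elaborate binding specifications of the Ott tool
\citep{Ott}.

This paper is about the price that an answer must pay. An Ott
specification equips each sort with \emph{auxiliary functions}, which
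collect names from a phrase so that they can be bound elsewhere. One
might expect to need a counter for the ambient scope and a further
counter for each auxiliary function, or at worst one for each region
of their Venn diagram. In general neither is enough. For a sort with
$k$ auxiliary functions the worst case is exactly
\[
  d_k \;=\; 2\,\Bell(k+1)-1
  \qquad (d_0,d_1,d_2,\ldots = 1,\,3,\,9,\,29,\,103,\,405,\ldots)
\]
counters, where $\Bell(m)$ is the number of partitions of an
$m$-element set. Thus $d_k=2^{\Theta(k\log k)}$.

Since $\Nat^d\cong\Nat$, such a claim has to be about growth. An index
made of $d$ counters, each at most linear in the size of the term, and
a bounded amount of other data, takes $O(n^d)$ values on terms of size
$n$. So we count the index values that a representation uses. We
assume that it has one constructor node for each node of the syntax
tree, and that its closed terms of any given shape are in bijection
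with the closed $\alpha$-equivalence classes of that shape. Its
constructors may carry any data whatever, and we assume nothing about
substitution or computability.

Section~\ref{sec:spec} defines the core of Ott that we treat: binding
clauses and auxiliary functions over one sort of names, without side
conditions. Section~\ref{sec:rank} bounds the number of indices from
below by the rank of a matrix that counts $\alpha$-equivalence
classes. Section~\ref{sec:lower} contains the main result: for each
$k$ there is a specification with $O(k^2)$ productions that forces
$\Omega(n^{d_k})$ indices at a sort with $k$ auxiliary functions
(Theorem~\ref{thm:lower}). Section~\ref{sec:upper} shows that this
exponent is exact, by attaining it with an adequate locally nameless
family for every specification (Theorems~\ref{thm:bij} and
\ref{thm:subst}). The examples in section~\ref{sec:exa} show that
Pitts's index has optimal growth for the $\lambda$-calculus, that
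ML-style declaration lists already need two counters, and that for
nested modules no finite number of counters will do. The proofs are
ordinary mathematics and have not been mechanized.

\subsubsection*{Related work}

Existing work on binding gives constructions, and we know of no
earlier lower bound on the index of a well-scoped representation.
\citet{Allais} give a universe of scope-safe syntaxes, and
\citet{Keuchel} generate de~Bruijn infrastructure from specifications
in the style of Ott. \citet{Urban} construct $\alpha$-quotients for a
restricted form of Ott specification, extended with further binding
modes. The Rebound library \citep{Rebound} indexes telescopes by two
numbers, and \citet{Poulsen} index syntax by scope graphs. The
families to which our bounds apply are, in effect, the ornaments
\citep{Dagand} of the datatype of syntax trees with names erased.

Several of our tools are classical. That the rank of a Hankel matrix
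bounds the size of a weighted automaton is due to \citet{Carlyle} and
\citet{Fliess} for words, and to \citet{Boz} for trees.
Lemma~\ref{lem:join} is an instance of the determinant formula of
\citet{Wilf} and \citet{Lindstrom}; for total partitions
see~\citet{Dowling}. The family in section~\ref{sec:upper} follows the
co-de~Bruijn style of \citet{McBride}, in that a scope holds only the
variables that are used. Keeping one counter for each kind of partial
variable resembles the colouring algorithm of \citet{Kobler} for
graphs of bounded clique-width. Our contribution is to show that the
shapes of a small binding specification realize a matrix of rank
$\Omega(n^{d_k})$, and that no specification needs more.

\section{Binding specifications}
\label{sec:spec}

We fix an infinite set $\Atom$ of atoms.

\begin{definition}[\textbf{Specification}]
A \emph{binding specification} has a set of \emph{sorts}, a finite set
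$\Aux(A)$ of \emph{auxiliary functions} for each sort $A$, and a set
of \emph{productions} $p:A_1,\ldots,A_r\to A$. A special sort $\name$
has $\Aux(\name)=\{\self\}$ and is not the result of any production. A
\emph{source} of $p$ is a pair $(i,f)$ with $f\in\Aux(A_i)$. The
production comes with a set $\df_p(g)$ of sources for each
$g\in\Aux(A)$, and with finitely many \emph{clauses} $\bind{e}{c}$,
where $e$ is a set of sources and $1\le c\le r$. A sort is
\emph{plain} if it has no auxiliary functions.
\end{definition}

In examples we name the arguments as Ott does, writing for instance
$\con{lam}(x,t)$ with the clause $\bind{x}{t}$.

A \emph{shape} is a finite well-sorted tree of productions in which
the arguments of sort $\name$ are left blank. These blank leaves are
its \emph{occurrences}, and its \emph{size} is its number of nodes,
occurrences included. We write $v_i$ for the $i$th child of a node
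$v$, and we count each node as being both above and below itself. When
$(i,f)\in\df_p(g)$ for the production $p$ at $v$, we say that
$(v_i,f)$ \emph{feeds} $(v,g)$. The reflexive-transitive closure of
this relation is called \emph{flows to}. Let $f(v)$ be the set of
occurrences $o$ such that $(o,\self)$ flows to $(v,f)$; its members
are \emph{exported} at $v$. For a clause $\bind{e}{c}$ at $v$, let
$e(v)=\bigcup_{(i,f)\in e}f(v_i)$; its members are \emph{binders}. A
\emph{nameful term} is a shape of plain sort with an atom at each
occurrence.

\begin{definition}[\textbf{$\alpha$-equivalence}]
\label{def:alpha}
Given a set $X$ of occurrences in a shape, we define by recursion a
partial equivalence relation $\approx^X_v$ on the members of $X$ below
$v$. It is empty if $v$ is an occurrence. An occurrence is
\emph{sealed} at $v$ if it lies in a class of $\approx^X_v$ with no
member exported at $v$. A clause $\bind{e}{c}$ at $v$ is \emph{active}
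if $e(v)$ meets $X$. It then \emph{links} all members of $X$ that lie
in $e(v)$, or that lie below $v_c$ and are not sealed at $v_c$. The
relation $\approx^X_v$ is the least one that contains each
$\approx^X_{v_i}$ and relates any two (possibly equal) occurrences
linked by the same clause at $v$. At the root we write $\approx^X$.

The \emph{variables} of a nameful term are the classes of the
relations $\approx^X$, where $X$ is the set of all occurrences of some
atom. An occurrence in no variable is \emph{free}, and a term is
\emph{closed} if it has no free occurrences. Two terms are
\emph{$\alpha$-equivalent} if they have the same shape, the same
variables and the same atoms at free occurrences.
\end{definition}

This is our rendering of the occurrence-based semantics of
\citet{Ott}. All results below refer to Definition~\ref{def:alpha}; we
do not prove a formal comparison with theirs. Note that equally named
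binders collected by one clause belong to one variable, as they must
for an or-pattern.

Call a set $X$ of occurrences \emph{admissible} if it is non-empty and
forms a single class of $\approx^X$.

\begin{lemma}
\label{lem:adm}
The $\alpha$-equivalence classes with a given shape are in bijection
with the pairs consisting of a set of disjoint admissible sets that
covers the binders, and an atom for each remaining occurrence.
\end{lemma}
\begin{proof}
Let $X$ be a class of $\approx^Y$. We show by induction on $v$ that
$\approx^X_v$ is the restriction of $\approx^Y_v$ to $X$. Every class
of a relation $\approx^Y_w$ lies inside $X$ or is disjoint from it.
So by induction a member of $X$ is sealed at a child of $v$ for $X$
just when it is sealed for $Y$. The set that a clause at $v$ links for
$Y$ also lies inside $X$ or is disjoint from it. In the first case the
clause links the same set for $X$, and in the second it is inactive
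for $X$. This completes the induction, so variables are admissible.
They are clearly disjoint and cover the binders.

Conversely, given a pair, name its admissible sets with distinct atoms
that differ from those at the remaining occurrences. The latter atoms
name no binder, so the resulting term has the prescribed variables and
free occurrences.
\end{proof}

We write $\cl(s)$ for the number of closed $\alpha$-equivalence
classes with shape $s$. By the lemma, it is the number of partitions
of the occurrences of $s$ into admissible sets.

\section{Representations and rank}
\label{sec:rank}

\begin{definition}[\textbf{Representation}]
\label{def:rep}
A \emph{family} $F$ has a set of \emph{indices} for each sort, and a
set of constructors. Each constructor either lies over a production
$A_1,\ldots,A_r\to A$ and has a type
$F[i_1]\to\cdots\to F[i_r]\to F[i]$ with indices of the corresponding
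sorts, or is a constant whose index has sort $\name$. Every term of
the family thus has a shape.

A \emph{representation} of a plain sort $T$ is a family with a set of
\emph{root indices} of sort $T$ such that, for each shape $s$ of sort
$T$, exactly $\cl(s)$ terms have shape $s$ and a root index. It
\emph{uses} an index \emph{at size $n$} if that index occurs at a node
of such a term of size at most $n$.
\end{definition}

There may be infinitely many constructors over one production, so they
can carry de~Bruijn indices, thinnings or any other data. Pitts's
family for the $\lambda$-calculus is an example, once we delete the
constructor for atoms and put a dummy constant at each binder. Its
root index is $0$.

A \emph{context} $C$ is a shape of sort $T$ with one hole, and $C[s]$
is the result of filling the hole with $s$.

\begin{lemma}
\label{lem:rank}
Take finitely many shapes $s$ of sort $A$ and contexts $C$ with a hole
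of sort $A$, such that each $C[s]$ has size at most $n$. The number of
indices of sort $A$ that any representation uses at size $n$ is at
least the rank over $\mathbb{Q}$ of the matrix $(\cl(C[s]))_{C,s}$.
\end{lemma}
\begin{proof}
Let $J$ be the finite set of indices found at the hole in terms with a
root index and one of the shapes $C[s]$. Let $t(i,s)$ count the terms
with index $i$ and shape $s$. Let $u(C,i)$ count the one-hole terms
with shape $C$, a root index, and index $i$ at the hole. Cutting terms
at the hole gives
\[
  \cl(C[s])=\sum_{i\in J}u(C,i)\,t(i,s).
\]
For $i\in J$, some $u(C_0,i)$ and some $t(i,s_0)$ are non-zero. So all
the $u(C,i)$ and $t(i,s)$ are finite, and the rank is at most $|J|$.
\end{proof}

\section{The lower bound}
\label{sec:lower}

Fix $k\ge0$. A \emph{partial partition} $\pi$ of a set is a partition
of a subset $\dom\pi$; an $m$-element set has $\Bell(m+1)$ of them.
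Write $\pi\le\rho$ if each class of $\pi$ lies in a class of $\rho$,
and write $\vee$ for the join in this order. Let $\Pi$ be the set of
non-empty partial partitions of $\{0,\ldots,k\}$. Let
$\Pi^\circ\subseteq\Pi$ consist of those in which $0$ is absent or
forms a class by itself. Thus $|\Pi^\circ|=d_k$.

\begin{lemma}
\label{lem:join}
For $\pi,\sigma\in\Pi$, let $M(\pi,\sigma)$ be $1$ if $\pi\vee\sigma$
has one class and $0$ otherwise. The matrix $M$ is invertible over
$\mathbb{Q}$.
\end{lemma}
\begin{proof}
Put $\gamma(\rho)=(-1)^{r-1}(r-1)!$ when $\rho$ has $r$ classes. We
claim that $\sum_{\rho\ge\pi}\gamma(\rho)$ is $1$ if $\pi$ has one
class and $0$ otherwise. There are $r+1$ ways to add a new point to
the domain of a partial partition with $r\ge1$ classes, and their
values of $\gamma$ sum to $r(-1)^{r-1}(r-1)!+(-1)^r r!=0$. Applying
this to each point outside $\dom\pi$ in turn, we may restrict the sum
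to those $\rho$ with $\dom\rho=\dom\pi$. These are the partitions of
the set of classes of $\pi$. If there are at least two classes, the
same cancellation applied to one of them makes the sum vanish. This
proves the claim.

Hence $M(\pi,\sigma)=\sum_{\rho\ge\pi,\;\rho\ge\sigma}\gamma(\rho)$.
So $M=Z\,\mathrm{diag}(\gamma)\,Z^{\mathsf T}$, where $Z$ is the
matrix of the order $\le$. It is unitriangular, and $\gamma$ is never
zero.
\end{proof}

\begin{definition}[\textbf{The specification $\Sigma_k$}]
Besides $\name$ there are four sorts: a plain sort $\mathsf T$; a sort
$\mathsf H$ with one auxiliary function $h$; a sort $\mathsf A$ with
auxiliary functions $f_1,\ldots,f_k$; and a sort $\mathsf B$ with
$f_0,\ldots,f_k$. The productions are as follows, where $t,q,a,b$ have
sorts $\mathsf T,\mathsf H,\mathsf A,\mathsf B$. The last five lines
are included once with $z,z'$ of sort $\mathsf A$ and once with sort
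$\mathsf B$, and $i,j,l$ there range over the auxiliary functions of
that sort.
\[
\begin{array}{rcll}
t&::=&\con{unit}\mid\con{var}(x)\\
 &\mid&\con{rec}(q)&\bind{h(q)}{q}\\
q&::=&\con{test}(a,b,t)&\bind{f_i(a)\cup f_i(b)}{t}\ \ (1\le i\le k);
   \quad h=f_0(b)\\
z&::=&\con{exp}(t)&f_l=\emptyset\\
 &\mid&\con{name}_i(x)&f_i=x;\quad f_l=\emptyset\ \ (l\ne i)\\
 &\mid&\con{pair}(z,z')&f_l=f_l(z)\cup f_l(z')\\
 &\mid&\con{copy}_{ij}(z)&f_j=f_i(z)\cup f_j(z);\quad
   f_l=f_l(z)\ \ (l\ne j)\\
 &\mid&\con{let}_{ij}(z,t)&\bind{f_i(z)\cup f_j(z)}{t};\quad f_l=f_l(z)
\end{array}
\]
\end{definition}

The only clause whose scope exports anything is that of $\con{rec}$,
and there the exported occurrences are its own binders. So the bound
will not depend on the most delicate choice in
Definition~\ref{def:alpha}, namely that a clause may capture
occurrences which its scope exports.

Call a shape of sort $\mathsf A$ \emph{simple} if it does not contain
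$\con{rec}$, and one of sort $\mathsf B$ \emph{simple} if it contains
neither $\con{rec}$ nor $\con{var}$. In a simple shape $z$, the
occurrences exported at the root are those under a $\con{name}_i$, and
every binder is one of these.

Let $X$ be a non-empty set of occurrences in $z$. Its \emph{pieces}
are the classes of $\approx^X_z$, together with the singletons of the
other members of $X$. Put $X^i=X\cap f_i(z)$. When $z$ has sort
$\mathsf A$ there is no $f_0$, and we let $X^0$ consist of the members
of $X$ that lie under a $\con{var}$ and in no class of $\approx^X_z$.
Every piece meets some $X^i$. The \emph{trace} $\tr X$ is the finest
partition of $\{i\mid X^i\neq\emptyset\}$ that puts $i$ and $j$
together whenever a piece meets both $X^i$ and $X^j$. It lies in
$\Pi^\circ$ for sort $\mathsf A$ and in $\Pi$ for sort $\mathsf B$.

\begin{lemma}
\label{lem:trace}
Let $a,b$ be simple, and let $X$ and $Y$ be non-empty sets of
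occurrences in $a$ and $b$. In the shape
$\con{rec}(\con{test}(a,b,\con{unit}))$, the set $X\cup Y$ is
admissible just when $M(\tr X,\tr Y)=1$. Whether $X$ is admissible
depends only on $\tr X$, and likewise for $Y$.
\end{lemma}
\begin{proof}
For the moment allow one of $X,Y$ to be empty, with the empty trace.
The clauses of $\con{test}$ link each non-empty $X^i\cup Y^i$ with
$i\ge1$. The members of $X\cup Y$ that are then still in no class
include $X^0$ and lie in $X^0\cup Y^0$. The clause of $\con{rec}$ is
active just when $Y^0\ne\emptyset$. It then links these members with
$Y^0$ and with the classes that meet $Y^0$, which has the same effect
as linking $X^0\cup Y^0$.

If $X^0=\emptyset$ or $Y^0\neq\emptyset$, the classes of
$\approx^{X\cup Y}$ are therefore the components of the hypergraph
formed by the pieces and the sets $X^i\cup Y^i$ for $0\le i\le k$.
These correspond to the classes of $\tr X\vee\tr Y$. Otherwise the
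members of $X^0$ are in no class, and $X\cup Y$ is not admissible. In
that case $\{0\}$ is a class of $\tr X\vee\tr Y$, and there is another
class if $Y\ne\emptyset$.
\end{proof}

To a simple shape $z$ we attach a polynomial, in indeterminates
$y_\pi$ indexed by $\Pi^\circ$ or $\Pi$ according to its sort:
\[
  P_z=\sum_{\mathcal X}\ \prod_{X\in\mathcal X}y_{\tr X},
\]
where $\mathcal X$ ranges over all partitions of the occurrences of
$z$. A shape does not say which of its names are equal, so $P_z$ mixes
many traces. The next lemma separates them.

\begin{lemma}
\label{lem:span}
For each of the sorts $\mathsf A$ and $\mathsf B$, the rational span
$V_n$ of the $P_z$ with $z$ simple of size at most $(5k+7)n+2$
contains every polynomial of degree at most $n$.
\end{lemma}
\begin{proof}
We first show that each $y_\pi$ is a linear combination of polynomials
$P_z$ with $z$ of size at most $5k+6$, by induction on the number of
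classes of $\pi$.

Suppose first that the sort is $\mathsf B$ or that $0\notin\dom\pi$.
Let $\pi$ have classes $C_1,\ldots,C_r$ and choose $i_m\in C_m$. From
$\con{name}_{i_m}$ and the productions $\con{copy}_{i_mj}$, build a
shape with a single occurrence $o_m$, exported by exactly the $f_j$
with $j\in C_m$. Combine these $r$ shapes with $\con{pair}$, so that
$f_{i_m}$ exports only $o_m$. For $G\subseteq\{1,\ldots,r-1\}$, obtain
$z_G$ by then applying $\con{let}_{i_mi_{m+1}}(-,\con{unit})$ for each
$m\in G$.

Now suppose that the sort is $\mathsf A$ and that $\pi$ has classes
$\{0\},C_1,\ldots,C_r$. If $r=0$, then $y_\pi=P_z$ for
$z=\con{exp}(\con{var}(o_0))$. If $r\ge1$, let $G$ range over the
subsets of $\{0,\ldots,r-1\}$. Let $w$ be the shape built above from
$C_1,\ldots,C_r$ and $G\setminus\{0\}$, and put
\[
 z_G=\begin{cases}
   \con{let}_{i_1i_1}(w,\con{var}(o_0))&\text{if }0\in G,\\
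   \con{pair}(w,\con{exp}(\con{var}(o_0)))&\text{otherwise.}
 \end{cases}
\]
In both cases $z_G$ has size at most $4r+k+2\le5k+6$.

Consider $\sum_G(-1)^{|G|}P_{z_G}$. If a set $X$ does not contain both
$o_m$ and $o_{m+1}$, its trace is unaffected by whether $m\in G$. A
partition $\mathcal X$ with at least two members separates some $o_m$
from $o_{m+1}$, so its contributions cancel in pairs. What remains
comes from the set of all occurrences. Its trace is $\pi$ when
$G=\emptyset$, and has fewer classes otherwise, since each $m\in G$
merges two classes or removes $\{0\}$. So the sum is $y_\pi$ plus a
combination of indeterminates already obtained.

Next, a partition of the occurrences of $\con{pair}(z,z')$ consists of
a partition for $z$, a partition for $z'$, and a partial matching
between their members. Moreover $\tr(X\cup X')=\tr X\vee\tr X'$. Hence
$P_{\con{pair}(z,z')}=P_z\circledast P_{z'}$, where the bilinear
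operation $\circledast$ sends two monomials to a sum over the partial
matchings of their factors, each matched pair $y_\pi,y_\rho$ being
replaced by $y_{\pi\vee\rho}$. For a monomial $u$, the polynomial
$u\circledast y_\pi$ is $u\,y_\pi$ plus terms of smaller degree. We
have $1=P_{\con{exp}(\con{unit})}\in V_0$, and the first part of the
proof gives $V_n\circledast y_\pi\subseteq V_{n+1}$. The lemma follows
by induction on $n$.
\end{proof}

\begin{theorem}
\label{thm:lower}
For all $k,n\ge0$, every representation of the sort $\mathsf T$ of
$\Sigma_k$ uses at least $\binom{n+d_k}{d_k}$ indices of sort
$\mathsf A$ at size $(10k+14)n+7$. Thus for fixed $k$ it uses
$\Omega(n^{d_k})$ of them at size $n$.
\end{theorem}
\begin{proof}
Write $y$ for the indeterminates of sort $\mathsf A$ and $y'$ for
those of sort $\mathsf B$. By Lemma~\ref{lem:trace} there are numbers
$\alpha_\pi,\beta_\sigma\in\{0,1\}$ that record whether a set lying in
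$a$ with trace $\pi$, or in $b$ with trace $\sigma$, is admissible.
Define a bilinear form by
\[
 \Bigl(\prod_i y_{\pi_i},\ \prod_j y'_{\sigma_j}\Bigr)
 =\sum_{\mu}\ \prod_{(i,j)\in\mu}M(\pi_i,\sigma_j)
  \prod_{i\text{ unmatched}}\alpha_{\pi_i}
  \prod_{j\text{ unmatched}}\beta_{\sigma_j},
\]
where $\mu$ ranges over partial matchings of the factors. By
Lemmas~\ref{lem:adm} and \ref{lem:trace},
\[
  \cl\bigl(\con{rec}(\con{test}(a,b,\con{unit}))\bigr)=(P_a,P_b)
\]
for simple $a$ and $b$. We apply Lemma~\ref{lem:rank} to the shapes
$a$ and the contexts $\con{rec}(\con{test}(-,b,\con{unit}))$, with $a$
and $b$ simple of size at most $(5k+7)n+2$. By Lemma~\ref{lem:span},
it suffices to show that the form has rank at least
$\binom{n+d_k}{d_k}$ on polynomials of degree at most $n$.

Let $(-,-)_0$ be the form obtained by keeping only the perfect
matchings. Expanding products gives
\[
  (P,P')=\bigl(P(y+\alpha),\,P'(y'+\beta)\bigr)_0 .
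\]
Translation is a linear automorphism of the polynomials of degree at
most $n$, so the two forms have the same rank there. Put
$\partial_\pi=\sum_\sigma M(\pi,\sigma)\,\partial/\partial y'_\sigma$.
Then $(P,P')_0$ is the value at $0$ of $P(\partial)P'$. By
Lemma~\ref{lem:join}, the rows of $M$ indexed by $\Pi^\circ$ are
linearly independent. So there are linear forms $\lambda_\rho$ in
$y'$, for $\rho\in\Pi^\circ$, such that $\partial_\pi\lambda_\rho$ is
$1$ if $\pi=\rho$ and $0$ otherwise. For exponent vectors
$m,m'\in\Nat^{\Pi^\circ}$ it follows that $(y^m,\lambda^{m'})_0$ is
$\prod_\pi m_\pi!$ if $m=m'$, and $0$ otherwise. There are
$\binom{n+d_k}{d_k}$ exponent vectors with sum at most $n$.
\end{proof}

\section{Adequacy with the optimal number of counters}
\label{sec:upper}

We now match Theorem~\ref{thm:lower} for an arbitrary specification.
The plan is to describe how one variable passes through a node by one
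of at most $d_k$ states, and to let the index count the variables in
each state.

Fix a shape of plain sort. The \emph{mode} $L(v)$ of a node is the set
of its auxiliary functions $f$ for which $(v,f)$ flows to a source
listed in some clause. It is empty at the root. If $v$ has production
$p$ and mode $L$, then the mode of $v_i$ is
\[
 L_i=\{f\mid (i,f)\text{ is listed in a clause of $p$, or lies in
 $\df_p(g)$ for some $g\in L$}\}.
\]
The binders are the occurrences with mode $\{\self\}$.

\begin{definition}[\textbf{Ports}]
\label{def:ports}
Let $X$ be a non-empty set of occurrences. A node is \emph{captured}
if it is the scope $v_c$ of an active clause. Define
\begin{align*}
 N(v)&=\{f\mid X\cap f(v)\neq\emptyset\},\\
 D(v)&=\{f\in N(v)\setminus L(v)\mid
   (v,f)\text{ flows to some $(w,g)$ with $w$ captured}\},\\
 K(v)&=(N(v)\cap L(v))\cup D(v).
\end{align*}
Let $U(v)$ be the set of $o\in X$ below $v$ such that $K(o)=\emptyset$
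and no node on the path from $o$ to $v$, except perhaps $v$, is
captured. Put
\[
 \port{v,f}=X\cap f(v)\quad(f\in L(v)),\qquad
 \port{v,*}=U(v)\cup\bigcup_{f\in D(v)}(X\cap f(v)).
\]
The set $P(v)$ of \emph{ports} of $v$ consists of those
$a\in L(v)\cup\{*\}$ with $\port{v,a}\ne\emptyset$. For $f\in K(v)$,
let $[f]$ be the port $f$ if $f\in L(v)$, and $*$ otherwise.
\end{definition}

The following facts are immediate from the definitions.
\begin{enumerate}
\item[(F1)] If $v_i$ is captured, then
  $D(v_i)=N(v_i)\setminus L(v_i)$. Otherwise $D(v_i)$ consists of the
  $f\in N(v_i)\setminus L(v_i)$ that feed a member of $D(v)$.
\item[(F2)] If $v_i$ is not captured, then
  $\port{v_i,*}\subseteq\port{v,*}$. A node $v$ other than an
  occurrence has the port $*$ just when $D(v)\ne\emptyset$ or some
  uncaptured child has the port $*$.
\item[(F3)] Each $o\in X$ has exactly one port, whose set is $\{o\}$.
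\end{enumerate}
The graph $G(X)$ has as vertices the pairs $(v,a)$ with $a\in P(v)$,
and the active clauses at the nodes of the shape. Each node $v$
contributes these edges:
\begin{enumerate}
\item[(a)] from $(v_i,[f])$ to $(v,[g])$, whenever $f\in K(v_i)$ feeds
  $g\in K(v)$;
\item[(b)] from $(v_i,*)$ to $(v,*)$, whenever $v_i$ is uncaptured and
  has the port $*$;
\item[(c)] from each active clause $\bind{e}{c}$ at $v$ to every port
  of $v_c$, and to each $(v_i,f)$ with $(i,f)\in e$ and $f\in N(v_i)$.
\end{enumerate}
Let $G_v$ be the subgraph contributed by the nodes below $v$,
including the ports of $v$. It is attached to the rest of $G(X)$ only
at those ports.

\begin{lemma}
\label{lem:graph}
$X$ is admissible if and only if $G(X)$ is connected and the root has
no port.
\end{lemma}
\begin{proof}
A member of $U(v)$ is not a binder, and no clause below $v$ links it,
so it lies in no class of $\approx^X_v$. Conversely, suppose that
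$o\in X$ is below $v$ and in no class of $\approx^X_v$. Then no clause
below $v$ has $o$ as a binder, and no node strictly below $v$ on the
path from $o$ is captured. So either $o\in U(v)$, or the flow
witnessing $K(o)\ne\emptyset$ passes through $v$ and $o$ is exported
at $v$.

For an active clause $\kappa=(\bind{e}{c})$ at $v$, let $E_\kappa$ be
the union of $X\cap e(v)$ and the sets $\port{v_c,a}$. As $v_c$ is
captured, the latter sets comprise $U(v_c)$ and the members of $X$
exported at $v_c$. So $\kappa$ links all of $E_\kappa$. By the first
paragraph, anything else that it links is already related at $v_c$ to
an exported occurrence. Hence the sets $E_\kappa$ generate
$\approx^X$.

Every vertex of $G(X)$ now has a non-empty set of occurrences,
$\port{v,a}$ or $E_\kappa$, and the sets of adjacent vertices meet. If
$o$ is in the set of a vertex not belonging to $o$ itself, then an
edge leads from that vertex to a port of a child whose set also
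contains $o$. So the vertex is connected to the port of $o$. The
components of $G(X)$ therefore correspond to the components of the
hypergraph on $X$ formed by all these sets.

If the root has a port, then $U(\mathrm{root})\neq\emptyset$ and $X$
is not admissible. Suppose it has none. Then each $\port{v,a}$ lies in
some $E_\kappa$. For $a\in L(v)$ this is because $(v,a)$ flows to a
source of a clause, which must be active. For $a=*$, use (F2) to move
up to the first captured node, which exists since the root has no
port. So the components of the hypergraph are exactly the classes of
$\approx^X$.
\end{proof}

When $v$ has a port, the \emph{state} of $X$ at $v$ is the triple
$(N(v)\setminus L(v),\,D(v),\,\pi)$, where $\pi$ partitions $P(v)$
according to the components of $G_v$.

\begin{definition}[\textbf{States}]
For $L\subseteq\Aux(A)$, let $Q(A,L)$ be the set of triples
$(N',D,\pi)$ with $D\subseteq N'\subseteq\Aux(A)\setminus L$ and $\pi$
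a non-empty partial partition of $L\cup\{*\}$, such that
\begin{itemize}
\item if $D\neq\emptyset$, then $*\in\dom\pi$;
\item if $D=\emptyset$, then $*$ is absent from $\pi$ or forms a class
  by itself.
\end{itemize}
The \emph{initial} states, of sort $\name$, are
$(\emptyset,\emptyset,\{\{\self\}\})$ in mode $\{\self\}$, and the two
states $(\{\self\},D,\{\{*\}\})$ in mode $\emptyset$.
\end{definition}

\begin{lemma}
\label{lem:count}
The state of $X$ at a node of sort $A$ and mode $L$ lies in $Q(A,L)$.
If $A$ has $k$ auxiliary functions, then $|Q(A,L)|\le d_k$.
\end{lemma}
\begin{proof}
For the first claim, only the case $D(v)=\emptyset$ needs an argument.
Then the edges of $G_v$ at $(v,*)$ are of kind (b). Each leads to an
uncaptured child, which has $D(v_i)=\emptyset$ by (F1), and whose port
$*$ meets no other edge contributed by $v$. By induction, the
component of $(v,*)$ in $G_v$ contains only ports $*$.

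For the second, let $\ell=|L|$ and $j=k-\ell$. Let
$d'_\ell=\Bell(\ell+2)-\Bell(\ell+1)$, the number of partial
partitions of $L\cup\{*\}$ that contain $*$. Then $|Q(A,L)|$ is
\[
  \phi(\ell,j)=2^jd_\ell+(3^j-2^j)\,d'_\ell .
\]
We have $d_\ell\le d'_\ell$, since $*$ can be added as a singleton to
any partial partition of $L$, and added to a class of any non-empty
one. So $2d_\ell+d'_\ell\le d_\ell+2d'_\ell=d_{\ell+1}$. Also
$3d'_\ell\le d'_{\ell+1}$, since a new point can be omitted, made a
singleton, or put with $*$. Therefore
\[
 \phi(\ell,j+1)=2^j(2d_\ell+d'_\ell)+(3^j-2^j)\,3d'_\ell
 \le\phi(\ell+1,j),
\]
and so $\phi(\ell,j)\le\phi(k,0)=d_k$.
\end{proof}

The states obey local rules, which can be stated without mentioning
$X$. We write $\top$ for a variable that is complete.

\begin{definition}[\textbf{Junctions and runs}]
Let $p:A_1,\ldots,A_r\to A$ and $L\subseteq\Aux(A)$. Suppose given
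states $(N'_i,D_i,\pi_i)\in Q(A_i,L_i)$, for $i$ in a non-empty set
$I$ of argument positions, and a \emph{result} in
$Q(A,L)\cup\{\top\}$. Put $N_i=N'_i\cup(L_i\cap\dom\pi_i)$ for
$i\in I$, and $N_i=\emptyset$ otherwise. These sets determine which
clauses are active, which positions are captured, and the set $N$ of
those $g$ fed by a member of some $N_i$. Let $D$ be the second
component of the result, or $\emptyset$ if the result is $\top$. Let
$P$ consist of $N\cap L$, together with $*$ if $D\ne\emptyset$ or
$*\in\dom\pi_i$ for some uncaptured $i\in I$. The data form a
\emph{junction} if the following hold.
\begin{enumerate}
\item[(J1)] $D\subseteq N\setminus L$. For $i\in I$, the set $D_i$ is
  $N'_i$ if $i$ is captured, and otherwise consists of the members of
  $N'_i$ that feed a member of $D$.
\item[(J2)] Form the graph on $P$, the active clauses and the pairs
  $(i,a)$ with $a\in\dom\pi_i$, taking the edges (a)--(c) and joining
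  the members of each class of each $\pi_i$. Either the result is
  $\top$, $P$ is empty and the graph is connected; or every component
  meets $P$ and the result is $(N\setminus L,D,\pi)$, where $\pi$
  partitions $P$ by components.
\end{enumerate}
A \emph{run} in a shape is a connected set of nodes, whose top node is
labelled $\top$ and whose other nodes are labelled by states. Each
occurrence in it must have an initial state, and every other node in
it must form a junction with its children in the run.
\end{definition}

\begin{lemma}
\label{lem:run}
Sending a run to its set of occurrences is a bijection from the runs
in a shape of plain sort to its admissible sets.
\end{lemma}
\begin{proof}
Let $X$ be admissible, so that $G(X)$ is connected. Suppose that $v$
has a member of $X$ below it but no port. Then $G_v$ is a non-empty
union of components of $G(X)$, so it is all of $G(X)$, and all of $X$
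lies below $v$. Such nodes thus lie on one path, and the root is one
of them. Let $t$ be the lowest. Every node $v$ strictly below $t$ with
a member of $X$ below it has a port, and by connectedness each
component of $G_v$ contains a port of $v$. Label these nodes with the
states of $X$, and label $t$ with $\top$. Then (J1) holds by (F1).
Condition (J2) holds by (F2), and because $G_v$ is obtained from the
graphs $G_{v_i}$ by adding the vertices and edges contributed by $v$.
So we have a run whose set of occurrences is $X$.

Conversely, take a run with top node $t$ and set of occurrences $X$.
By upward induction, the sets $N$ computed from its labels are the
sets $N(v)$ of Definition~\ref{def:ports}. So its junctions identify
the active clauses and captured children correctly. By (J2),
$N(t)\cap L(t)=\emptyset$. Hence no clause strictly above $t$ is
active, no node above $t$ is captured, and $D(t)=\emptyset$. By
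downward induction, (J1) and (F1) now show that the labels carry the
correct sets $D(v)$. By upward induction again, (J2) shows that each
label other than $\top$ is the state of $X$ at its node $v$, and that
each component of $G_v$ contains a port of $v$. At $t$ it shows that
$G_t$ is connected and that $t$ has no port. Then no node above $t$
has a port, and $G(X)=G_t$. So $X$ is admissible by
Lemma~\ref{lem:graph}, and the run is the one constructed from $X$
above.
\end{proof}

\begin{definition}[\textbf{Terms}]
\label{def:trm}
The family $\Trm[A,L,\vec n]$ is indexed by a sort $A$, a mode
$L\subseteq\Aux(A)$ and a vector $\vec n\in\Nat^{Q(A,L)}$. A
\emph{slot} of $\vec n$ is a pair $(q,j)$ with $j<n_q$, and its state
is $q$. The constructors are
\begin{align*}
 \mathbf a&:\Atom\to\Trm[\name,\emptyset,\vec 0]\\
 \mathbf i_q&:\Trm[\name,L,\vec 1_q]
   \qquad\text{($q$ initial in mode $L$, and $\vec 1_q$ its unit vector)}\\
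 \mathbf o_{p,w}&:\Trm[A_1,L_1,\vec n_1]\to\cdots\to
   \Trm[A_r,L_r,\vec n_r]\to\Trm[A,L,\vec n].
\end{align*}
In the last line $p:A_1,\ldots,A_r\to A$ is a production and $w$ is a
\emph{wiring}. This is a partition of the disjoint union of the slots
of $\vec n_1,\ldots,\vec n_r$ into \emph{wires}. Each wire has at most
one slot from each argument, and is labelled by a result that forms a
junction with the states of its slots. The number of wires with result
$q$ must be $n_q$. We identify those wires with the slots
$(q,0),(q,1),\ldots$ of $\vec n$ in order of their least members, for
a fixed ordering of positions, states and numbers.
\end{definition}

Free names are atoms and bound names are absent, as in any locally
nameless representation. For a plain sort there is one mode and one
state, so the index is again a single natural number. We abbreviate
$\Trm[T,\emptyset,\vec0]$ to $\Trm[T]$.

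\begin{theorem}
\label{thm:bij}
For every specification and plain sort $T$ there is a bijection
$\den{-}$ from the nameful terms of sort $T$ modulo
$\alpha$-equivalence to $\Trm[T]$, preserving shapes and the atoms at
free occurrences. Deleting $\mathbf a$ gives a representation of $T$.
At size $n$ it uses at most $2^k\binom{n+d_k}{d_k}$ indices of any
sort with $k$ auxiliary functions.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:adm} and \ref{lem:run}, an $\alpha$-equivalence
class amounts to a shape, a set of runs whose sets of occurrences are
disjoint and cover the binders, and an atom for each remaining
occurrence.

A term of $\Trm[T]$ gives such data. Each wire with result $\top$
unfolds downwards into a run. Each slot belongs to exactly one of
these runs, as we see by following it upwards, since the root has no
slots. An occurrence belongs to a run just when its constructor is
some $\mathbf i_q$, and the typing of $\mathbf a$ ensures this for
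binders.

Conversely, the data come from exactly one term. The modes are
determined from the root down. Working upwards, we determine at each
node both its constructor and a bijection between its slots and the
runs that label it with a state. At an occurrence there is no choice.
At another node, the runs containing it determine the wires and their
results, and the ordering in Definition~\ref{def:trm} determines the
bijection.

Finally, distinct slots at a node unfold to disjoint non-empty sets of
occurrences, so the counters at that node sum to at most $n$. There
are $2^k$ modes, and each has at most $d_k$ counters by
Lemma~\ref{lem:count}.
\end{proof}

Suppose that the plain sort $T$ has a production
$\con{var}:\name\to T$ without clauses. A subterm
$\con{var}(\mathbf a\,x)$ always has type $\Trm[T]$. So for
$\theta:\Atom\to\Trm[T]$ we can define $\theta\ast t$ by replacing
each such subterm of $t$ with $\theta\,x$ and changing nothing else.
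No scope weakening is involved.

For nameful terms, let $\sigma$ map atoms to terms of sort $T$. By
Lemma~\ref{lem:adm} we can $\alpha$-convert a term $S$ so that none of
its binders bears an atom free in $\sigma\,x$, for any $x$ free in
$S$. Capture-avoiding substitution $\sigma\ast S$ then replaces each
free $\con{var}(x)$ by a copy of $\sigma\,x$.

\begin{theorem}
\label{thm:subst}
For $T$ and $\con{var}$ as above,
$\den{\sigma\ast S}=(\den{-}\circ\sigma)\ast\den{S}$.
\end{theorem}
\begin{proof}
A copy of $\sigma\,x$ exports nothing. So its variables are sealed at
its root, and it supplies no binders to the clauses of $S$. Its free
occurrences stay free by the choice of binders in $S$. The occurrences
that were replaced were free, so no clause linked them. The variables
of $\sigma\ast S$ are therefore those of $S$ and those of the copies.
All modes are unchanged, since $T$ has only one. So each variable
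keeps its run, and the construction in Theorem~\ref{thm:bij} produces
the same constructors as before, both inside and outside the copies.
\end{proof}

\section{Examples}
\label{sec:exa}

The specification $\Sigma_k$ was designed to be hard, but
Lemma~\ref{lem:rank} also says something about familiar languages.

\begin{example}[\textbf{$\lambda$-calculus}]
Take the productions $\con{var}$, $\con{app}$ and $\con{lam}$. Let
$s_p$ be an application tree with $p$ leaves $\con{var}$. Then
$\cl(\con{lam}^a(s_p))=a^p$. For $1\le a,p\le n$ these numbers form an
invertible Vandermonde matrix, so every representation uses at least
$n$ indices at size $5n$. The family of \citet{Pitts} uses $O(n)$, and
so is optimal up to a constant factor.
\end{example}

\begin{example}[\textbf{Declarations}]
\label{exa:let}
Add a constant $\con{unit}$, a sort of declaration lists with one
auxiliary function $b$, and a $\con{let}$:
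\[
\begin{array}{rcll}
 \delta&::=&\con{nil}&b=\emptyset\\
  &\mid&\con{and}(x,t,\delta)&b=x\cup b(\delta)\\
 t&::=&\cdots\mid\con{let}(\delta,t)&\bind{b(\delta)}{t}
\end{array}
\]
Let $\delta_{m,p}$ have $m$ declarations, the first with right-hand
side $s_p$ and the others with $\con{unit}$. The $m$ binders can form
$j$ variables in $\genfrac\{\}{0pt}{}{m}{j}$ ways (a Stirling number
of the second kind), so
\[
 \cl\bigl(\con{lam}^a(\con{let}(\delta_{m,p},s_c))\bigr)
 =\sum_{j=1}^m\genfrac\{\}{0pt}{}{m}{j}\,a^p(a+j)^c .
\]
Let $a,c,m,p$ range over $1,\ldots,n$. The Stirling matrix is
unitriangular, so the rank is that of the matrix $a^p(a+j)^c$ with
rows $(a,c)$ and columns $(j,p)$. Suppose that
$\sum_{j,p}\xi_{jp}\,a^p(a+j)^c=0$ for all $a$ and $c$. A Vandermonde
argument in $c$ gives $\sum_p\xi_{jp}\,a^p=0$ for all $a$ and $j$, and
another in $a$ gives $\xi=0$. So the rank is $n^2$. A representation
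that keeps declaration lists as a sort therefore needs two counters
for them.
\end{example}

\begin{example}[\textbf{Nested modules}]
Lemma~\ref{lem:rank} uses only the numbers $\cl(s)$, so it applies
beyond Ott. Consider programs $\con{prog}(\delta,u)$ with
\[
 \delta::=\con{nil}\mid\con{mod}(x,\delta_1,\delta_2),\qquad
 u::=\con{nil}\mid\con{use}(x,u_1,u_2).
\]
Here $\con{mod}(x,\delta_1,\delta_2)$ declares a module $x$ with
members $\delta_1$, followed by its siblings $\delta_2$. Siblings must
have distinct names. The import $\con{use}(x,u_1,u_2)$ selects a
module $x$ at the current level, imports $u_1$ from its members, and
continues with $u_2$ at the current level. A program is closed if
every import resolves. As in \citet{Neron}, closed programs of the
same shape are $\alpha$-equivalent if corresponding imports resolve to
corresponding declarations.

The shapes $\delta$ and $u$ are rooted forests, and
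$\cl(\con{prog}(\delta,u))$ is the number $\hom(u,\delta)$ of maps
from $u$ to $\delta$ that preserve roots and parents. Choose one shape
for each isomorphism class of unordered forests with at most $n$
nodes. Following \citet{Lovasz}, we factor each map through its image:
\[
 \hom(u,\delta)=\sum_w
 \frac{\mathrm{sur}(u,w)\,\mathrm{inj}(w,\delta)}{\mathrm{aut}(w)} .
\]
Here $w$ ranges over the same forests, and the three functions count
surjections, injections and automorphisms. When the forests are listed
by number of nodes, $\mathrm{sur}$ and $\mathrm{inj}$ are triangular
with non-zero diagonal. So $\hom$ is invertible, and every
representation uses at size $6n+3$ at least as many indices as there
are such forests. That number is $\Omega(2.95^n)$ \citep{Otter}. The
index must therefore hold linearly many bits, and no fixed number of
polynomially bounded counters suffices.
\end{example}

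\begin{remark}[\textbf{Changing the shape}]
One might try to evade Theorem~\ref{thm:lower} with constructors that
each stand for a connected fragment of the syntax tree. If fragments
have at most $c$ nodes and $k\ge1$, this gains at most a constant
factor. Insert $c$ copies of $\con{copy}_{11}$ above $a$, which leaves
$\cl$ unchanged. The fragment containing $\con{test}$ ends at one of
$c$ places in this chain. Cutting there, as in Lemma~\ref{lem:rank},
bounds the rank by $c$ times the number of indices.

Fragments of unbounded size are not covered by our bounds. For
instance, the $\con{let}$ of Example~\ref{exa:let} with distinct
binders fits an Aczel--Plotkin signature having one operator for each
length of list, at the cost of no longer having a sort of
declarations. Our results also concern the worst case for each $k$. We
do not know whether the least exponent for a given finite
specification is always an integer, or whether it can be computed.
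\end{remark}

\end{document}
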